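# The Cost of Finding the Junta in a Junta Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over $\{0,1\}^n$ is a *$k$-junta distribution* if it becomes uniform once some set of $k$ coordinates is fixed. The learner and the tester of Aliakbarpour, Blais, and Rubinfeld (2016) both search through all $\binom nk$ candidate sets. We ask what it actually costs not to know the set.

We determine, up to constant factors for all $n$ and $k$, the number of samples needed to find the set and the number needed to test whether it exists. Finding it takes about $2^{2k/3}$ samples, whereas learning the distribution takes $2^k$. Testing takes

$$\Theta\left(\frac{2^{n/2}+\sqrt{2^k\log\binom nk}}{\epsilon^2}+\frac{2^{(n+k)/3}}{\epsilon^{4/3}}\right)$$

samples, which corrects the published bound $\tilde\Theta(2^{n/2}/\epsilon^2)$ for large $k$. Unless $n-k=O(\log\log n)$, this is within a constant factor of what a tester needs when it is told the set. The search also costs almost no time: junta distributions can be tested in time nearly linear in their sample complexity.

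**Keywords:** Junta distributions, Feature selection, Property testing, Sample complexity

## 1. Introduction

When only a few features of a high-dimensional distribution matter, an algorithm faces two unknowns: which features they are, and how they are distributed. Aliakbarpour, Blais, and Rubinfeld (2016) introduced junta distributions to model this situation. We study their main setting, juntas with respect to the uniform distribution on the hypercube.

**Definition 1 (Junta distributions)** *A coordinate $i$ is* relevant *for a distribution $P$ over $\{0,1\}^n$ if $P(x)\ne P(x\oplus e_i)$ for some $x$. We say that $P$ is a* junta on $J$ *if the set $\mathrm{Rel}(P)$ of relevant coordinates is contained in $J$, and a* $k$-junta *if $|\mathrm{Rel}(P)|\le k$.*

For example, let $P$ be uniform on the strings whose first $k$ bits have even parity. Any $k-1$ coordinates are jointly uniform, so small marginals say nothing about where the junta is. Accordingly, both algorithms of Aliakbarpour et al. examine every set of $k$ coordinates. They pay for this with a union bound in the sample complexity and a factor $\binom nk$ in the running time. We ask how much of this price is necessary.

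Throughout, $1\le k<n$ and $0<\epsilon\le 1/200$, distances are in total variation, and

$$N=2^n,\qquad K=2^k,\qquad d=n-k,\qquad L=\ln\binom nk .$$

### 1.1. Selecting the relevant features

An *$\epsilon$-selector* receives i.i.d. samples from a $k$-junta distribution $P$. With probability at least $2/3$, it must output a set $J$ of size at most $k$ such that $P$ is within distance $\epsilon$ of a junta on $J$.

One can select by learning $P$, which takes $\Omega(K/\epsilon^2)$ samples. Bao and Escudero Gutiérrez (2024) and Beretta (2025) give learners with nearly optimal dependence on $K$ and $\epsilon$. Chen et al. (2021) study selection with subcube conditioning queries, and their lower bound $\Omega(L/\epsilon^2)$ also applies to samples. For Boolean *functions* and labeled examples, Beretta, Harms, and Koch (2026) show that selection and testing both take $\Theta((\sqrt{KL}+L)/\epsilon)$ samples. For distributions the exponent is different.

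**Theorem 2** *The sample complexity of $\epsilon$-selection for $k$-junta distributions is $\Theta(S_{\rm sel})$, where*

$$S_{\rm sel}=\frac{\sqrt{KL}+L}{\epsilon^2}+\frac{K^{2/3}\ln^{1/3}(d+1)}{\epsilon^{4/3}} .$$

The exponent $2/3$ comes from closeness testing (Chan et al., 2014), where heavy points mask the signal carried by light ones. A union bound over the high-confidence closeness tester of Diakonikolas et al. (2021) would give the bound with $L$ in place of $\ln(d+1)$. This is wasteful because heavy points that depend on many coordinates also reveal those coordinates. The strongest masking therefore occurs when only one coordinate remains to be found.

### 1.2. Testing junta distributions

An *$\epsilon$-tester* accepts $k$-junta distributions and rejects distributions at distance at least $\epsilon$ from all of them, each with probability at least $2/3$.

**Theorem 3** *The sample complexity of $\epsilon$-testing $k$-junta distributions is $\Theta(S_{\rm test})$, where*

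$$S_{\rm test}=\frac{\sqrt N+\sqrt{KL}}{\epsilon^2}+\frac{(NK)^{1/3}}{\epsilon^{4/3}} .$$

Theorem 4 of Aliakbarpour et al. (2016) states an upper bound $O(2^{n/2}k\log n/\epsilon^2)$ for all $k<n$, and $\tilde\Theta(2^{n/2}/\epsilon^2)$ has since been quoted as the answer (Chen et al., 2021). The bound derived in their Section 3 carries a further term $2^k/\epsilon$ that the statement omits. Theorem 3 shows that, for fixed $\epsilon$ and $c>0$, the stated bound fails when $k\ge(\frac12+c)n$, and it identifies the correct additional term.

If the tester is told the set $J$, its task is to test uniformity of a weighted collection of distributions. The techniques of Diakonikolas and Kane (2016) give $\Theta(\sqrt N/\epsilon^2+(NK)^{1/3}/\epsilon^{4/3})$ for that task, and our proofs recover this bound. So the price of not knowing $J$ is the term $\sqrt{KL}/\epsilon^2$. Since $KL/N\le 2^{-d}d\ln n$, the price is a constant factor once $d\ge2\log_2\log_2 n$. It is never more than a factor $O(\sqrt{\log n})$, which is attained for $k=n-1$ and small $\epsilon$.

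The computational price is also small.

**Theorem 4** *There is an $\epsilon$-tester for $k$-junta distributions with running time $\mathrm{poly}(n)\cdot S_{\rm test}$. If $k\le0.95n$ or $\epsilon\ge2^{-n/8}$, this running time is achieved with $O(S_{\rm test})$ samples. Moreover, $k$-junta distributions can be learned to distance $\epsilon$ in time $\mathrm{poly}(n)\cdot(2^{n/2}+2^k)/\epsilon^2$.*

For instance, take $k=n/2$ and fixed $\epsilon$, and ignore factors polynomial in $n$. Enumerating the candidate sets takes time $N^{3/2}$, and running a closeness test for each coordinate takes time $N^{2/3}$. Our tester takes time $N^{1/2}$, which is optimal. The learning time is optimal up to $\mathrm{poly}(n)$ for every $k\ge n/2$.

Like the conditional-query algorithm of Chen et al. (2021), our algorithm grows a set $R$ of relevant coordinates. We flatten $P$ along $R$, using the splitting idea of Diakonikolas and Kane (2016), and estimate the $L_2$ influence of each remaining coordinate. These estimates are noisy if $P$ still has heavy points. In that case, however, the Poincaré inequality supplies a coordinate whose influence exceeds the noise. So either $R$ grows, or the noise is already as small as if the junta were known.

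### 1.3. Future directions

When $k>0.95n$ and $\epsilon<2^{-n/8}$, we obtain the optimal sample size and nearly linear time only separately. We do not know whether one tester can achieve both. It would also be interesting to know for which non-uniform underlying distributions the search remains free.

### 1.4. Organization

Section 2 proves the upper bound of Theorem 2. Section 3 proves Theorem 4 and the upper bound of Theorem 3. The lower bounds are in Section 4, and three auxiliary lemmas are proved in the appendices.

## 2. Selecting the relevant features

In Sections 2 and 3 we assume that $n$ exceeds a suitable absolute constant, since otherwise $O(1/\epsilon^2)$ samples suffice to learn $P$. The letter $C$ denotes absolute constants, and arithmetic operations have unit cost. Some sample sizes are Poisson variables. Aborting when their total exceeds 100 times the bound on its mean adds at most $0.01$ to the error probability.

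For $A\subseteq[n]$, let $P_A$ be the distribution obtained by drawing from $P$ and replacing the bits outside $A$ with uniform bits. Thus $(P_A)_B=P_{A\cap B}$, and $P$ is a junta on $A$ exactly when $P=P_A$.

A *weight on $R$* is a function $\nu:\{0,1\}^n\to[1,\infty)$ that depends only on $x_R$. It defines the norm $\|g\|_\nu^2=\sum_xg(x)^2/\nu(x)$. Averaging over coordinates outside $R$ is an orthogonal projection for this norm. For $R\subseteq B$, Pythagoras' theorem and the Poincaré inequality (O'Donnell, 2014), applied for each value of $x_R$, give

$$\|P_B\|_\nu^2-\|P_R\|_\nu^2=\|P_B-P_R\|_\nu^2\le\sum_{i\in B\setminus R}\|P_B-P_{B\setminus\{i\}}\|_\nu^2. \tag{1}$$

An *$(R,s)$-flattening* is the following random weight on $R$. Draw $t=\min(s,2^{|R|})$ samples from $P$, and let $\nu(x)$ be one plus the number of samples that agree with $x$ on $R$. Define

$$\omega_{R,s}=\mathrm E[\nu],\qquad b_{R,s}=\frac{2^{|R|}}{Nt}=\frac1N\max\Big(1,\frac{2^{|R|}}s\Big).$$

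We write $\omega$ and $b$ when the subscripts are $R$ and $s$. Both $\nu$ and $\omega$ sum to at most $2N$. By Cauchy–Schwarz, every distribution $Q$ therefore satisfies

$$\min\big(\|P-Q\|_\nu^2,\ \|P-Q\|_\omega^2\big)\ge 2\,\mathrm d_{\rm TV}(P,Q)^2/N. \tag{2}$$

We use two tools, proved in Appendices A and B.

**Lemma 5** *Let $\nu$ be an $(R,s)$-flattening.*

*(a) $P_R\le b\,\omega$ pointwise, and hence $\|P_R\|_\omega^2\le b$.*

*(b) $\mathrm E\|g\|_\nu^2\le2\|g\|_\omega^2$ for every fixed $g$.*

*(c) With probability at least $1-e^{-n}$, $\omega\le17n\,\nu$ pointwise.*

**Lemma 6** *Fix an integer weight $\nu$ on $R$ with sum at most $2N$, and sets $R\subseteq A\subseteq B$. Let*

$$D=\|P_B-P_A\|_\nu^2,\qquad v=2^{|B|-n}\|P_B\|_\nu^2,\qquad \gamma=\max_xP(x)/\nu(x).$$

*For every $s$ there is an estimate $Z$ of $D$ that uses $\mathrm{Poi}(4s)$ samples, takes time $\mathrm{poly}(n)$ per sample, and has the following properties.*

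*(a) With probability at least $0.99$, $|Z-D|\le D/2+C\sqrt v/s$.*

*(b) For $2\le\lambda\le2n$, with probability at least $1-e^{-\lambda}$,*

$$|Z-D|\le \frac D2+\frac Cs\Big(\sqrt{\lambda v}+n^4\big(1/s+\gamma\big)\Big).$$

The selector for $d\le n/20$ has two steps. The first step works for every $d$, and we use it again in the tester.

- **Step 1.** Find a set $R$ of relevant coordinates that accounts for the heavy points of $P$.
- **Step 2.** Choose among the sets of size $k$ that contain $R$, using the flattened norm.

### 2.1. Growing a set of relevant coordinates

Let $u=\lceil20\log_2n\rceil$.

> **Algorithm 1** Grow$(s)$
>
> 1. Set $R\leftarrow\emptyset$ and $s_0\leftarrow\lceil s/n^2\rceil$.
> 2. Draw a fresh $(R,s_0)$-flattening $\nu$.
> 3. Cut $[n]\setminus R$ into blocks of $40u$ coordinates, the last possibly shorter. Let $\mathcal T$ consist of $\emptyset$ and all $u$-element subsets of the blocks.
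> 4. For $T\in\mathcal T$, $B=[n]\setminus T$ and $i\in B\setminus R$, let $Z_{T,i}$ be the median of $O(n)$ independent estimates of $D_{T,i}=\|P_B-P_{B\setminus\{i\}}\|_\nu^2$, given by Lemma 6 with parameter $s_0$. All pairs $(T,i)$ share the same fresh samples.
> 5. Let $\tau_T=n^42^{-|T|/2}\sqrt{b_{R,s_0}}/s_0$. If $\max_iZ_{T,i}>2\tau_T$ for some $T$, add a maximizing $i$ to $R$ and go to line 2. Otherwise return $R$.

The sets $T$ are guesses for a few irrelevant coordinates. Discarding a correct guess shrinks the domain enough to cancel all the polynomial losses in the analysis.

**Lemma 7 (Step 1)** *Let $P$ be any distribution and let $s\ge\sqrt N$. Algorithm 1 uses $O(s)$ samples and time $\mathrm{poly}(n)\cdot s$. With probability $1-o(1)$, it returns a set $R\subseteq\mathrm{Rel}(P)$ with*

$$\|P-P_R\|_\omega^2\le n^{10}\sqrt b/s. \tag{3}$$

*On the same event, if $P$ is a $k$-junta and $d\ge\max\big(2u,(n-|R|)/20\big)$, then*

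$$\|P-P_R\|_\omega^2\le\sqrt b/s. \tag{4}$$

**Proof** There are at most $n+1$ rounds, each uses $O(ns_0)$ samples, and $|\mathcal T|=\mathrm{poly}(n)$. This gives the resource bounds.

Consider one round, and write $b_0=b_{R,s_0}$ and $\kappa=2^{-|T|/2}/s_0$. By Lemmas 5 and 6(a), except with probability $O(1/n^2)$ we have $\|P_R\|_\nu^2\le n^2b_0$, $\ \omega_{R,s_0}\le17n\,\nu$, and, for all $T$ and $i$,

$$|Z_{T,i}-D_{T,i}|\le D_{T,i}/2+e_T,\qquad\text{where } e_T=C\kappa\|P_B\|_\nu .$$

Assume that these events hold in every round.

Fix $T$ and let $D^*=\max_iD_{T,i}$, with $D^*=0$ if $B=R$. By (1), $\|P_B\|_\nu\le n\sqrt{b_0}+\sqrt{nD^*}$. Also $\kappa\le n^2/s\le n^2\sqrt{b_0}$. Hence, for large $n$,

$$e_T\le C\kappa n\sqrt{b_0}+D^*/8+2C^2\kappa^2n\le D^*/8+\tau_T .$$

Suppose that a coordinate $i$ maximizing $Z_{T,i}$ is irrelevant. Then $D_{T,i}=0$, so

$$D^*/2-e_T\le Z_{T,i}\le e_T.$$

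It follows that $D^*\le8\tau_T$, and then that $Z_{T,i}\le2\tau_T$. So only relevant coordinates are added to $R$.

In the last round, every $T$ satisfies $D^*/2-e_T\le2\tau_T$, which again gives $D^*\le8\tau_T$. If $T$ contains no relevant coordinate, then $P_B=P$, and (1) gives $\|P-P_R\|_\nu^2\le8n\tau_T$.

It remains to pass from $\nu$ to the weight $\omega_0=\omega_{R,s_0}$. For this we need the upper-tail counterpart of Lemma 5(c). The count in each subcube is binomial with mean $\omega_0-1$, so by the Chernoff bound it exceeds $16n\omega_0$ with probability at most $2^{-16n}$. Thus, with probability $1-o(1)$, we also have $\nu\le17n\,\omega_0$ pointwise in every round. Since $\omega\ge\omega_0$ and $b_0\le n^2b$,

$$\|P-P_R\|_\omega^2\le17n\|P-P_R\|_\nu^2\le136n^2\tau_T\le n^{10}\,2^{-|T|/2}\sqrt b/s .$$

Taking $T=\emptyset$ proves (3). Under the hypotheses of (4), the number of blocks is at most $(n-|R|)/(40u)+1\le d/u$, and together they contain at least $d$ irrelevant coordinates. So some $T\in\mathcal T$ consists of $u$ irrelevant coordinates. Since $2^{-u/2}\le n^{-10}$, this proves (4). ∎

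### 2.2. Few irrelevant coordinates

Suppose that $d\le n/20$ and $s\ge K^{2/3}$. Then $s\sqrt b\ge s/\sqrt N\ge2^{n/8}$. For any $P$, the bound (3) together with (1) and Lemma 5(a) therefore implies

$$\|P-P_R\|_\omega^2\le n^{10}2^{-n/8}\,b\qquad\text{and}\qquad\|P\|_\omega^2\le2b. \tag{5}$$

> **Algorithm 2** Complete$(R,\nu,s)$
>
> 1. For all sets $J,J'\supseteq R$ of size $k$, compute an estimate $Z_{J,J'}$ of $\|P_{J'}-P_{J\cap J'}\|_\nu^2$ by Lemma 6 with parameter $s$. All pairs share the same fresh samples.
> 2. Return a set $J$ that minimizes $\max_{J'}Z_{J,J'}$.

**Lemma 8 (Step 2)** *Let $d\le n/20$ and $s\ge C_1S_{\rm sel}$ for a large constant $C_1$. Let $P$ be a $k$-junta, let $R\subseteq\mathrm{Rel}(P)$ satisfy (3), and let $\nu$ be a fresh $(R,s)$-flattening. With probability at least $0.97$, Algorithm 2 returns a set $J$ with $\|P-P_J\|_\nu^2\le\epsilon^2/(10N)$.*

**Proof** Let $r=k-|R|$. The number of candidates is

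$$M=\binom{d+r}r\le\min\Big(\binom nk,(d+1)^r\Big).$$

Set $\lambda=\ln(100M^2)$. Then $\lambda\le2n$, $\ \lambda=O(L)$, and $2^{-r}\lambda=O(\ln(d+1))$.

By (5) and Lemma 5, with probability at least $0.98$ we have $\|P\|_\nu^2\le400b$ and $\omega\le17n\,\nu$. Since $\omega\ge1$ and $b\le2^{-n/2}$, it follows that

$$\gamma\le17n\max_x\frac{P(x)}{\omega(x)}\le17n\big(b+\|P-P_R\|_\omega\big)\le34n^62^{-n/16}\sqrt b .$$

We also have $1/s\le2^{-n/8}\sqrt b$. Since $d/2\le n/40$, we get $n^4(1/s+\gamma)\le\sqrt{2^{-d}b}$.

Now apply Lemma 6(b), with $v\le400\cdot2^{-d}b$, to all $M^2$ pairs. With probability at least $0.99$, every estimate differs from its target $D$ by at most $D/2+e_0$, where

$$e_0=O\Big(\frac{\sqrt{\lambda2^{-d}b}}s\Big)=O\Bigg(\frac1N\sqrt{\frac{\lambda K}{s^2}+\frac{2^{-r}\lambda K^2}{s^3}}\Bigg)\le\frac{\epsilon^2}{40N}.$$

Let $J^*\supseteq\mathrm{Rel}(P)$ have size $k$. All pairs $(J^*,J')$ have target zero, so the returned set $J$ satisfies $Z_{J,J^*}\le e_0$. The target of $Z_{J,J^*}$ is $\|P-P_J\|_\nu^2$, which is therefore at most $4e_0$. ∎

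Lemmas 7 and 8, together with (2), prove the upper bound of Theorem 2 for $d\le n/20$.

### 2.3. Many irrelevant coordinates

Now let $d>n/20$, so that $\ln n=O(\ln(d+1))$. We again compare candidates in pairs, with a confidence that depends on how much they differ. The following test is derived from known results in Appendix C.

**Lemma 9** *Let $A\subseteq B$ with $|B|=k$ and $|A|=k-r$, and let $\lambda\ge1$. One can distinguish $P_B=P_A$ from $\mathrm d_{\rm TV}(P_B,P_A)\ge\epsilon$ with error probability at most $e^{-\lambda}$ using*

$$O\left(\frac{(2^{-r}\lambda K^2)^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{\lambda K}+\lambda}{\epsilon^2}\right)$$

*samples.*

For every ordered pair $(J,J')$ of distinct $k$-element sets, run this test with $B=J'$, $A=J\cap J'$, $r=|J'\setminus J|$, and

$$\lambda_r=\ln\Big(100r^2\binom kr\binom dr\Big)=O\big(\min(L,r\ln n)\big).$$

Since $2^{-r}\lambda_r=O(\ln(d+1))$, one sample of size $O(S_{\rm sel})$ serves all the tests. Output any $J$ for which every test $(J,J')$ accepts.

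Let $J^*\supseteq\mathrm{Rel}(P)$ have size $k$. Exactly $\binom kr\binom dr$ candidates have $r$ elements outside $J^*$. So all tests involving $J^*$ are correct, except with probability $2\sum_r1/(100r^2)<0.04$. In that case $J^*$ is eligible, because $P_{J'}=P_{J^*\cap J'}$ for all $J'$. Any $J$ with $\mathrm d_{\rm TV}(P,P_J)\ge\epsilon$ fails the test $(J,J^*)$. This completes the upper bound of Theorem 2. ∎

## 3. Testing junta distributions

A selector does not immediately give a tester. It may miss weakly relevant coordinates, so the subsequent test must tolerate some distance between $P$ and $P_J$. We obtain this tolerance by selecting and testing in the same flattened norm.

Let $s=\lceil C_2S_{\rm test}\rceil$ for a large constant $C_2$, and let $\theta=\epsilon^2/(10^4N)$. Since $L\le n$ and $K\ln(d+1)\le N$, we have $S_{\rm sel}=O(S_{\rm test})$. So we may assume that $s\ge C_1S_{\rm sel}$.

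> **Algorithm 3** The tester
>
> 1. Set $R\leftarrow$ Grow$(s)$. Reject if $|R|>k$.
> 2. Draw a fresh $(R,s)$-flattening $\nu$.
> 3. If $d\ge\max\big(2u,(n-|R|)/20\big)$ or $n^{10}\sqrt b/s\le\theta$, set $J\leftarrow R$. Otherwise set $J\leftarrow$ Complete$(R,\nu,s)$.
> 4. From fresh samples, compute an estimate $Z$ of $D=\|P-P_J\|_\nu^2$ by Lemma 6 with parameter $s$. Accept if and only if $Z\le\epsilon^2/(2N)$.

**Theorem 10** *Algorithm 3 is an $\epsilon$-tester for $k$-junta distributions, and it uses $O(S_{\rm test})$ samples.*

**Proof** Each line uses $O(s)$ samples. Assume the conclusion of Lemma 7. Then line 1 does not reject a $k$-junta, so we may suppose that $r=k-|R|\ge0$. By the definition of $b$,

$$\frac1{s^2}\le\frac{\sqrt b}s\le\frac1N\Bigg(\frac{\sqrt N}s+\sqrt{\frac{2^{-r}NK}{s^3}}\Bigg)\le\frac{2\epsilon^2}{C_2N}\le\theta. \tag{6}$$

We claim that $\|P\|_\nu^2\le400b+D$ with probability at least $0.99$. If line 3 sets $J=R$, then $\|P\|_\nu^2=\|P_R\|_\nu^2+D$, and the claim follows from Lemma 5(a,b). Otherwise $d<n/20$, and the claim follows from (5) and Lemma 5(b).

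By Lemma 6(a) and (6), except with a further probability $0.01$,

$$|Z-D|\le\frac D2+\frac{C\sqrt{400b+D}}s\le\frac{5D}8+O\Big(\frac{\sqrt b}s\Big)\le\frac{5D}8+\frac{\epsilon^2}{10N}.$$

Suppose that $P$ is $\epsilon$-far from every $k$-junta. Then $D\ge2\epsilon^2/N$ by (2), so the algorithm rejects.

Suppose that $P$ is a $k$-junta. If line 3 sets $J=R$, then $\|P-P_R\|_\omega^2\le\theta$ by (3), (4) and (6). Hence $D\le200\theta$ with probability at least $0.99$. Otherwise Lemma 8 applies. In both cases $D\le\epsilon^2/(10N)$, so the algorithm accepts. The failure probabilities sum to less than $1/3$. ∎

**Proof of Theorem 4** Apart from the call to Complete, Algorithm 3 takes time $\mathrm{poly}(n)\cdot s$. That call takes time $\binom{d+r}r^2\mathrm{poly}(n)\cdot s$. It is never made if $k\le0.95n$. By (6), it is also never made if we multiply $s$ by $n^{10}$, which proves the first claim.

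Suppose that $\epsilon\ge2^{-n/8}$ and the call is made. Then $k>0.95n$, so

$$\sqrt N/s\le\epsilon^{4/3}2^{n/6-k/3}\le\epsilon^22^{-n/15}.$$

The second condition in line 3 failed, so (6) gives $n^{10}(2^{-n/15}+2^{-r/2})>10^{-4}$. Hence $r=O(\log n)$. The first condition also failed, so $d<\max(2u,(d+r)/20)$, and hence $d=O(\log n)$. Thus $\binom{d+r}r=\mathrm{poly}(n)$, which proves the second claim.

To learn a $k$-junta, run Grow$(n^{10}s)$. By (2), (3) and (6), it returns $R\subseteq\mathrm{Rel}(P)$ with $\mathrm d_{\rm TV}(P,P_R)\le\epsilon/2$. Then estimate the marginal on $R$ empirically from $O(K/\epsilon^2)$ samples. The time bound follows from $(NK)^{1/3}\le\max(\sqrt N,K)$. ∎

## 4. Lower Bounds

Fix a tester or a selector. Let $s\ge100$ be 100 times its sample size, and let $\eta=100\epsilon\le1/2$.

An *intensity* is a function $\mu:\{0,1\}^n\to[0,\infty)$, with total mass $|\mu|$. Observing independent counts $\mathrm{Poi}(\mu(x))$ amounts to drawing $\mathrm{Poi}(|\mu|)$ samples from $\mu/|\mu|$. If $|\mu|\ge s$, there are enough samples to run the algorithm, except with probability less than $0.01$.

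Call a coordinate $i$ *essential* if

$$\sum_{x:\,x_i=0}|\mu(x)-\mu(x\oplus e_i)|\ge\eta s/8 .$$

If this holds and $|\mu|\le4s$, then $\mu/|\mu|$ has distance at least $\eta/64>\epsilon$ from every distribution for which $i$ is irrelevant. So a tester must reject if all coordinates are essential. If $\mu$ is a junta on a set $B$ of $k$ essential coordinates, a selector must output $B$.

With probability at least $0.99$, each random intensity below satisfies $s\le|\mu|\le4s$ and has the stated essential coordinates. So the algorithm, run on the counts, succeeds with probability at least $0.6$. We use two standard consequences.

- For a tester, the KL and $\chi^2$ divergences between the laws of the counts on positive and negative instances are $\Omega(1)$, in either order.
- Suppose that a selector identifies which of $M\ge2$ laws $Q_1,\dots,Q_M$ produced the counts. Then $\max_j\mathrm{KL}(Q_j\|Q_0)=\Omega(\ln M)$ for every law $Q_0$. Indeed, by data processing, the average divergence is at least that of $\mathrm{Ber}(0.6)$ from $\mathrm{Ber}(1/M)$.

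### 4.1. Small perturbations

The first construction adapts that of Paninski (2008). Following Aliakbarpour et al. (2016), we use a parity constraint to make every coordinate of a set matter.

**Lemma 11** *Testing requires $s=\Omega(\sqrt N/\epsilon^2)$. Selection requires $s=\Omega((\sqrt{KL}+L)/\epsilon^2)$.*

**Proof** Fix a set $B$ of size $j\ge1$. For $y\in\{0,1\}^B$, let $\sigma(y)$ be zero if $y$ has odd parity, and an independent uniform sign otherwise. Set

$$\mu(x)=\mu_0\big(1+\eta\sigma(x_B)\big),\qquad \mu_0=2s/N.$$

Then $s\le|\mu|\le3s$. Every edge in a direction $i\in B$ has difference $\eta\mu_0$, so all of $B$ is essential.

Let $Q_B$ be the law of the counts, and let $Q_0$ be their law under the constant intensity $\mu_0$. With $\sigma'$ an independent copy of $\sigma$, the Poisson likelihood ratio gives

$$1+\chi^2(Q_B\|Q_0)=\mathrm E\exp\Big(2s\eta^22^{-j}\sum_y\sigma(y)\sigma'(y)\Big).$$

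The sum consists of $2^{j-1}$ independent signs. Bounding it trivially and by Hoeffding's lemma, and using $\mathrm{KL}\le\ln(1+\chi^2)$, we obtain

$$\mathrm{KL}(Q_B\|Q_0)\le\min\big(s\eta^2,\ s^2\eta^42^{-j}\big).$$

For testing, take $B=[n]$. For selection, let $B$ range over all sets of size $k$. ∎

### 4.2. Masked perturbations

The second construction adapts the heavy and light instances of Diakonikolas and Kane (2016).

**Lemma 12** *Testing requires $s^3=\Omega(NK/\epsilon^4)$. Selection requires $s^3=\Omega(K^2\ln(d+1)/\epsilon^4)$.*

**Proof** If $s>K/8$, both claims follow from Lemma 11 and $L\ge\ln(d+1)$. So assume that $s\le K/8$.

Divide the cube into $m=K/4$ cells according to the first $k-2$ bits. Put $\alpha=s/m\le1/2$ and $\rho=\eta\alpha$, and fix a set $B\supseteq[k-2]$ of size $j\ge k$. Each cell corresponds to $h=2^j/m\ge4$ strings of $\{0,1\}^B$. Set $\sigma=0$ on the odd strings. Pair up the even strings within each cell, and give each pair the values $(1,-1)$ or $(-1,1)$ independently and uniformly.

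Each cell is independently *heavy* with probability $\alpha$, and *light* otherwise. A heavy cell has total intensity $2$, spread uniformly. A light cell has total intensity $\rho$, spread in proportion to $1+\sigma(x_B)$.

With probability at least $1-2e^{-s/12}>0.99$, the number of heavy cells lies in $[s/2,3s/2]$. Then $s\le|\mu|\le4s$, and at least a quarter of the cells are light. In each direction $i\in B$, at least $N/8$ edges meet a light cell, and each has difference at least $\rho m/N=\eta s/N$. So all of $B$ is essential.

Let $Q_B$ be the law of the counts. Let $Q_0$ be their law when $\sigma$ is replaced by zero, in which case the intensity is a junta on $[k-2]$. Under both laws the cells are independent.

Condition on a light cell receiving $\ell$ samples. The $\chi^2$ divergence of their locations from uniform is $\mathrm E(1+w)^\ell-1$, where $w$ is the average of $\sigma\sigma'$ over the cell. We have $\mathrm Ew=0$, $\mathrm Ew^2=1/h$ and $|w|\le1$. So this divergence is zero for $\ell\le1$ and at most $2^\ell/h$ in general.

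Bounding $Q_0$ from below by its heavy component, the $\chi^2$ divergence for one cell is at most

$$\sum_{\ell\ge2}\frac{(\rho^\ell/\ell!)^2}{\alpha e^{-2}2^\ell/\ell!}\cdot\frac{2^\ell}h\le\frac{8\rho^4}{\alpha h}.$$

Summing over the cells gives

$$\mathrm{KL}(Q_B\|Q_0)\le\frac{32\eta^4s^3}{K2^j}.$$

For testing, take $B=[n]$. For selection, use the $d+1$ sets $B=[k-1]\cup\{i\}$ with $k\le i\le n$. ∎

Lemmas 11 and 12 complete the proof of Theorem 2.

### 4.3. The price of the search

One term of Theorem 3 remains. At the sample sizes in question, a perturbation can already be distinguished from the uniform distribution. We therefore compare two perturbed ensembles with each other.

**Lemma 13** *Testing requires $s=\Omega(\sqrt{KL}/\epsilon^2)$.*

**Proof** Lemma 11 suffices if $n$ is bounded or if $L\le2^d$. Since $L\le d\ln n$, we may assume that $n$ is large and $2^d\le d\ln n$. In particular, $2^d$ is polylogarithmic in $n$. Suppose for contradiction that $16s^2\eta^4\le Kd\ln n$.

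Let $\mu(x)=\mu_0(1+\eta\sigma(x))$, where $\mu_0=2s/N$ and $\sigma(x)\in\{-1,1\}$. In the *negative* ensemble all the signs are independent and uniform. With probability $1-o(1)$, at least $N/8$ edges in each direction have unequal signs, so all coordinates are essential. In the *positive* ensemble we choose a uniform set $I$ of $d$ coordinates, and $\sigma$ is a uniformly random function of the other $k$ coordinates.

Let $\pi_\pm$ be the pmf of $\mathrm{Poi}(\mu_0(1\pm\eta))$. In the negative ensemble the counts are i.i.d. with pmf $\pi=(\pi_++\pi_-)/2$. Write $\pi_\pm/\pi=1\pm\psi$. Then $\mathrm E_\pi\psi=0$, and the formula for the Hellinger distance between Poisson laws gives

$$\zeta:=\mathrm E_\pi\psi^2\le\sum_\ell\Big(\sqrt{\pi_+(\ell)}-\sqrt{\pi_-(\ell)}\Big)^2\le\mu_0\Big(\sqrt{1+\eta}-\sqrt{1-\eta}\Big)^2\le\frac{4s\eta^2}N.$$

Our assumption on $s$ implies $N\zeta^22^d\le d\ln n$.

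Given $I$, the likelihood ratio of the positive ensemble is $\Lambda_I=\mathrm E_\sigma\prod_x(1+\sigma(x)\psi(X_x))$, where $X_x$ is the count at $x$. Let $\beta=\operatorname{artanh}\zeta$, and let $\sigma,\sigma'$ be independent sign functions for $I$ and $I'$. Under the negative ensemble,

$$\mathrm E[\Lambda_I\Lambda_{I'}]=\mathrm E\prod_x\big(1+\zeta\sigma(x)\sigma'(x)\big)=(1-\zeta^2)^{N/2}\,\mathrm E\exp\Big(\beta\sum_x\sigma(x)\sigma'(x)\Big).$$

Let $t=|I\cap I'|$, and split the last sum according to the bits outside $I\cup I'$. This gives $N2^{t-2d}$ independent terms of the form $2^tVV'$, where $V$ and $V'$ are independent sums of $2^{d-t}$ signs. For a standard Gaussian $G$, two applications of Hoeffding's lemma give

$$\mathrm E\,e^{\beta2^tVV'}\le\mathrm E\,e^{\beta^22^{d+t}V^2/2}=\mathrm E\,e^{\beta2^{(d+t)/2}GV}\le\mathrm E\,e^{\beta^24^dG^2/2}=(1-\beta^24^d)^{-1/2}.$$

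Now $\zeta^24^d$ is exponentially small in $n$, while $N\zeta^22^d$ is polylogarithmic. Therefore

$$\ln\mathrm E[\Lambda_I\Lambda_{I'}]\le\frac{N\zeta^2}2(2^t-1)+o(1)\le\frac t2\ln n+o(1),$$

where the last step uses $2^t-1\le2^dt/d$.

Any $a$ given coordinates all lie in $I'$ with probability at most $(d/n)^a$. Hence

$$\mathrm E\,n^{t/2}\le(1+d/\sqrt n)^d=1+o(1).$$

So the $\chi^2$ divergence of the positive ensemble from the negative one is $o(1)$, a contradiction. ∎

Theorem 10 and Lemmas 11–13 prove Theorem 3.

## References

Maryam Aliakbarpour, Eric Blais, and Ronitt Rubinfeld. Learning and testing junta distributions. In *COLT*, 2016.

Jinge Bao and Francisco Escudero Gutiérrez. Learning junta distributions, quantum junta states, and QAC⁰ circuits. arXiv:2410.15822, 2024.

Lorenzo Beretta. New statistical and computational results for learning junta distributions. arXiv:2505.05819, 2025.

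Lorenzo Beretta, Nathaniel Harms, and Caleb Koch. Feature selection and junta testing are statistically equivalent. In *SODA*, 2026.

Siu-On Chan, Ilias Diakonikolas, Gregory Valiant, and Paul Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

Xi Chen, Rajesh Jayaram, Amit Levi, and Erik Waingarten. Learning and testing junta distributions with subcube conditioning. In *COLT*, 2021.

Ilias Diakonikolas and Daniel M. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016.

Ilias Diakonikolas, Themis Gouleakis, John Peebles, and Eric Price. Sample-optimal identity testing with high probability. In *ICALP*, 2018.

Ilias Diakonikolas, Themis Gouleakis, Daniel M. Kane, John Peebles, and Eric Price. Optimal testing of discrete distributions with high probability. In *STOC*, 2021. arXiv:2009.06540.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

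Liam Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10):4750–4755, 2008.

Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

## Appendix A. Proof of Lemma 5

Let $w=\Pr_{y\sim P}[y_R=x_R]$. Then $\nu(x)\sim1+\mathrm{Bin}(t,w)$, $\ \omega(x)=1+tw$, and $P_R(x)=2^{|R|}w/N=btw$. This proves (a).

Part (b) follows from

$$\mathrm E[1/\nu(x)]\le\min\big(1,1/(tw)\big)\le2/\omega(x).$$

For (c), if $tw\le16n$, then $\omega(x)\le17n\le17n\,\nu(x)$. Otherwise the Chernoff bound gives $\nu(x)\ge\omega(x)/2$, except with probability $e^{-tw/8}\le e^{-2n}$. A union bound over $x$ finishes the proof. ∎

## Appendix B. Proof of Lemma 6

We apply a bilinear form of the $L_2$ statistic of Chan et al. (2014) to split distributions. Let

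$$\Omega=\{(y,j):y\in\{0,1\}^B,\ 1\le j\le\nu(y)\},\qquad a=2^{n-|B|}.$$

Map a sample $x$ to $(x_B,j)$, with $j$ uniform in $[\nu(x)]$. Let $p$ and $q$ be the images of $P_B$ and $P_A$. A sample from either can be generated from one sample of $P$. Direct computation gives

$$\|p-q\|_2^2=aD,\qquad\|q\|_2\le\|p\|_2=a\sqrt v,\qquad\|p\|_\infty,\|q\|_\infty\le a\gamma .$$

Draw $\mathrm{Poi}(s)$ samples from each of $p$ and $q$, and let $U_z$ be the difference of their counts at $z\in\Omega$. Let $U'$ be an independent copy of $U$. Put

$$W=\sum_zU_zU'_z,\qquad Z=\frac W{as^2}.$$

The variables $U_z$ are independent, with means $\delta_z=s(p_z-q_z)$ and variances $m_z=s(p_z+q_z)$. Write $\Delta=\sum_z\delta_z^2=as^2D$ and $m_*=\max_zm_z$. Then $\mathrm EW=\Delta$ and

$$\mathrm{Var}\,W=\sum_z(2\delta_z^2m_z+m_z^2)\le2\Delta m_*+\|m\|_2^2 .$$

By Chebyshev's inequality, with probability at least $0.99$,

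$$|W-\Delta|\le10\sqrt{2\Delta m_*}+10\|m\|_2\le\Delta/2+110\|m\|_2 .$$

Since $\|m\|_2\le2sa\sqrt v$, this proves (a).

For (b) we use the following form of Rosenthal's inequality (Pinelis, 1994, Theorem 4.1). For independent centered random variables $\xi_z$ and $\lambda\ge2$,

$$\Big\|\sum_z\xi_z\Big\|_{L^\lambda}\le C\sqrt{\lambda\sum_z\mathrm E\xi_z^2}+C\lambda\,\Big\|\max_z|\xi_z|\Big\|_{L^\lambda}.$$

Take $\xi_z=U_zU'_z-\delta_z^2$. Since $\lambda\le2n$ and $|\Omega|\le2^{2n}$, the last norm is at most $2\max_z\|\xi_z\|_{L^{2n}}$.

Poisson tail bounds give $\|U_z-\delta_z\|_{L^{2n}}\le Cn\sqrt{1+m_*}$. Expanding $\xi_z$ around the means, we obtain

$$\|\xi_z\|_{L^{2n}}\le Cn\sqrt{\Delta(1+m_*)}+Cn^2(1+m_*).$$

By Markov's inequality for the $\lambda$-th moment, with probability at least $1-e^{-\lambda}$,

$$\begin{aligned}|W-\Delta|&\le C\Big(\sqrt\lambda\,\|m\|_2+n^2\sqrt{\Delta(1+m_*)}+n^3(1+m_*)\Big)\\&\le\Delta/2+C'\Big(\sqrt\lambda\,\|m\|_2+n^4(1+m_*)\Big).\end{aligned}$$

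Dividing by $as^2$ and using $m_*\le2sa\gamma$ proves (b). ∎

## Appendix C. Proof of Lemma 9

We use two published testers, each with distance parameter $\epsilon$ and error probability $e^{-\lambda}$.

- Uniformity on $a$ points can be tested with $O\big((\sqrt{a\lambda}+\lambda)/\epsilon^2\big)$ samples (Diakonikolas et al., 2018).
- Independence on $[a]\times[a']$, where $a\ge a'$, can be tested with $O\big((a^2a'\lambda)^{1/3}/\epsilon^{4/3}+(\sqrt{aa'\lambda}+\lambda)/\epsilon^2\big)$ samples (Diakonikolas et al., 2021, Theorem 1.3).

Choose $A\subseteq A'\subseteq B$ with $|A'|=\max(|A|,\lceil k/2\rceil)$. For $X\sim P$, test the following three properties, each with distance $\epsilon/8$ and error probability $e^{-\lambda}/3$:

1. $X_{A'}$ is independent of $X_{B\setminus A'}$.
2. $X_A$ is independent of $X_{A'\setminus A}$.
3. $X_{B\setminus A}$ is uniform.

Accept if all three tests accept.

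If $P_B=P_A$, all three properties hold. Conversely, suppose that each holds up to distance less than $\epsilon/8$. A joint law within $\delta$ of some product distribution is within $3\delta$ of the product of its own marginals. Hence $\mathrm d_{\rm TV}(P_B,P_{A'})<\epsilon/2$ and $\mathrm d_{\rm TV}(P_{A'},P_A)<\epsilon/2$, so $\mathrm d_{\rm TV}(P_B,P_A)<\epsilon$. The test is therefore correct.

All three domains have size at most $K$. In the first test,

$$(a^2a')^{1/3}=\big(K2^{|A'|}\big)^{1/3}\le\big(2^{-r}K^2\big)^{1/3}+2\sqrt K.$$

The second test is needed only when $A'\ne A$, and then its domain has size at most $2\sqrt K$. Since $\lambda^{1/3}/\epsilon^{4/3}\le\sqrt\lambda/\epsilon^2$, the stated sample bound follows. ∎
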